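# How Stable Can a Knockoff Design Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-X knockoff design is a function of the data. We ask how little it can be made to move when the data move. Knockoffs exist as soon as $n\ge 2p$. We show that on designs with leverages at most $L$ they can be chosen continuously if $pL<1$, but not if $pL>1+O(1/\log p)$, so continuity requires about $p^2$ samples. Past this threshold, the least squared jump of a construction that ignores sign conventions is of order $pL$, and an arbitrarily small change of the design can alter that many discoveries. Replacing a whole observation is easier to withstand. We give a deterministic construction whose sensitivity on regular designs vanishes once $n\gg p^{3/2}\sqrt{\log n}$. For the knockoffs used in the differentially private filter, this sample size is optimal up to the logarithm.

## 1 Introduction

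The knockoff filter of Barber and Candès [1] selects variables in a linear model with finite-sample control of the false discovery rate (FDR). It compares each column of the design with an artificial copy, and these copies are computed from the whole design. Pournaderi and Xiang [2] privatized the filter by adding noise calibrated to the sensitivity of its statistics. Their analysis does not compare the knockoff matrices of two neighboring data sets. Instead it bounds the fluctuations on each data set separately, which costs at least $\sigma\sqrt{8p}$ however large $n$ is. Later private filters [3, 4] use model-X knockoffs. These are generated one row at a time from a known covariate distribution, so the issue does not arise.

We ask whether the comparison is possible: *can nearby designs always be given nearby knockoffs?* For designs with leverages of order $p/n$ we find two thresholds. Stability under small perturbations of the entries begins at $n\asymp p^2$, and below this the obstruction is topological. Stability under replacement of one row begins at $n\approx p^{3/2}$. There the term $\sigma\sqrt{8p}$ can be replaced by one that tends to zero.

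The closest earlier work we know is in numerical optimization. Coleman and Sorensen [5] observed that the usual null-space basis is discontinuous. Byrd and Schnabel [6] pointed out that, by cross-section theorems for Stiefel manifolds (see [7]), there is in general no continuous basis on all full-rank matrices. These results allow leverage one, which privacy analyses exclude, and they do not measure the discontinuity. Frames with prescribed row norms have been studied topologically in [8, 9], with other questions in view. To our knowledge the leverage threshold, the size of the jump and the row-replacement bound are new. The proofs borrow the Steenrod–Whitehead argument [10], the row scaling of Barthe and Forster [11, 12], Porteous's treatment of degeneracy loci [13], and Lück's use of integer determinants [14].

## 2 Preliminaries

### 2.1 Fixed-X Knockoff Filter

Let $y=X\beta+w$ with $X\in\mathbb R^{n\times p}$ and $w\sim\mathcal N(0,\sigma^2I_n)$. Throughout, $p\ge3$, $n\ge2p$, and $\Sigma=X^\top X$ is invertible. A knockoff design is a matrix $\tilde X\in\mathbb R^{n\times p}$ with
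$$\tilde X^\top\tilde X=\Sigma,\qquad X^\top\tilde X=\Sigma-\mathrm{diag}(s_1,\dots,s_p).\tag{1}$$
A *frame* is a matrix with orthonormal columns. Unless stated otherwise we follow [2] and set every $s_j$ equal to $s=\lambda_{\min}(\Sigma)$. The solutions of (1) are then exactly
$$\tilde X=X(I-s\Sigma^{-1})+UC,\qquad C=(2sI-s^2\Sigma^{-1})^{1/2},\tag{2}$$
where $U$ is an $n\times p$ frame with $X^\top U=0$. Note that $sI\preceq C^2\preceq 2sI$.

Let $\hat\beta$ be the least-squares estimate for the design $[X\ \tilde X]$, and let $W_j=|\hat\beta_j|-|\hat\beta_{j+p}|$. At level $q$ the filter returns $\hat S=\{j:W_j\ge t\}$, where $t$ is the least nonzero $|W_j|$ such that
$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.$$
If there is no such $t$, it selects nothing. Every choice of $U$ made from $X$ alone controls the FDR [1].

### 2.2 Stability

Let $H$ be the orthogonal projection onto the column space $\mathrm{col}(X)$. Its diagonal entries are the *leverages*, and their average is $p/n$. Fix a bound $L$ with
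$$p/(n-1)<L\le1,$$
and let $\mathcal Q_L$ be the compact set of $n\times p$ frames with all leverages at most $L$.

**Definition 1.** A *frame rule* assigns to each $Q\in\mathcal Q_L$ an $n\times p$ frame $U(Q)$ with $Q^\top U(Q)=0$. Its *modulus* and *jump* are
$$\omega(t)=\sup_{\|Q-Q^\circ\|_F\le t}\|U(Q)-U(Q^\circ)\|_F,\qquad J(U)=\lim_{t\downarrow0}\omega(t).$$

The designs with Gram matrix $\Sigma$ and leverages at most $L$ are the matrices $Q\Sigma^{1/2}$, $Q\in\mathcal Q_L$. By (2), a knockoff construction on them is the same thing as a frame rule, and its jump lies between $\sqrt s\,J(U)$ and $\sqrt{2s}\,J(U)$. The Frobenius norm is the relevant one for the statistics, since $\mathbb E\|(\tilde X-\tilde X^\circ)^\top w\|^2=\sigma^2\|\tilde X-\tilde X^\circ\|_F^2$.

**Definition 2.** A map $F:\mathcal Q_L\to\mathbb R^{n\times p}$ is *sign-invariant* if, for every $j$, column $j$ of $F(Q)$ is unchanged when any other column of $Q$ is negated.

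This says that the knockoff of one variable does not depend on which direction of another variable is called positive. It holds for every rule that depends only on $\mathrm{col}(Q)$, and for every rule that commutes with column negations.

## 3 Main Results

Both constructions start from an $n\times p$ reference frame $E$. They output a frame $U$, orthogonal to the design, such that
$$(I-H)E=UP,\qquad P=(I-E^\top HE)^{1/2}.\tag{3}$$
This determines $U$ on the range of $P$. Since $n-p\ge p$, it can be completed on the kernel, and we fix a completion depending only on $H$ and $E$.

### 3.1 Construction I: Small Perturbations

Let $E$ consist of the first $p$ columns of $I_n$, and call the resulting rule $U_{\rm I}$. This is the device behind Theil's BLUS residuals [15]. The next two theorems show that it is essentially optimal.

Let $b$ be the least positive integer with $(b-1)2^b\ge p-2$, and put $d_p=2^b$. Then $d_p=O(p/\log p)$.

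**Theorem 1 (Continuity).**

(i) *If $pL<1$, then $U_{\rm I}$ has $\omega(t)\le t\sqrt{2/(1-pL)}$. It makes (2) continuous on the set of all full-rank designs with leverages at most $L$.*

(ii) *If $(p-d_p)L>1$, then for every continuous $F:\mathcal Q_L\to\mathbb R^{n\times p}$ there is $Q\in\mathcal Q_L$ with $\mathrm{rank}[Q\ F(Q)]<2p$. In particular, no frame rule is continuous.*

For $L=\alpha p/n$ with fixed $\alpha>1$, the transition is therefore at $n=(1+o(1))\alpha p^2$.

**Remark 1.** Part (ii) applies however the $s_j$ are chosen. At an orthonormal design, the Gram matrix of $[X\ \tilde X]$ has eigenvalues $s_j$ and $2-s_j$. Any continuous solution of (1) must therefore return $\tilde X_j=\pm X_j$ for some $j$ at some design in $\mathcal Q_L$.

Let $r$ be the largest integer strictly below $pL/(1+L)$.

**Theorem 2 (Size of the jump).**

(i) *The rule $U_{\rm I}$ is sign-invariant and has $\omega(t)\le\sqrt2\,t+2\sqrt{pL}$. Hence $J(U_{\rm I})^2\le4pL$.*

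(ii) *Every sign-invariant frame rule has $J(U)^2\ge2r\ge pL-2$.*

(iii) *If $(p-d_p)L>1$, every frame rule has $J(U)^2\ge2$.*

Two independent uniformly random frames orthogonal to $X$ have expected squared distance $2p$. So when $n/p$ is bounded, an arbitrarily small perturbation can move the knockoffs a constant fraction as far as redrawing them would. This is visible in the selected set. Let $\Sigma_*=I+\frac12(e_1e_2^\top+e_2e_1^\top)$.

**Theorem 3 (Discoveries).** *For each $q\in(0,1)$ there are $\mu,c,r_0>0$ with the following property. Suppose $r\ge r_0$, and form knockoffs from any sign-invariant frame rule. Then there are arbitrarily close designs $X,X^\circ$, both with Gram matrix $\Sigma_*$ and leverages at most $L$, such that*
$$\mathbb E\,\big|\hat S(X,y)\,\triangle\,\hat S(X^\circ,y)\big|\ge c\,r$$
*when $y=X\beta+w$ and all $\beta_j=\mu\sigma$.*

**Remark 2.** The lower bounds concern guarantees that hold for all designs at once. Let $n\ge3p$, draw a standard Gaussian $n\times p$ matrix $\Gamma$, and let $U$ be the polar factor of $(I-H)\Gamma$. By Lemma 1 below and the usual singular value bounds [16], any *fixed* pair of designs satisfies $\|U-U^\circ\|_F=O(\|H-H^\circ\|_F)$ with probability $1-e^{-\Omega(n)}$. But each value of $\Gamma$ gives a sign-invariant rule, which has its own bad designs.

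### 3.2 Construction II: Replacing an Observation

We now use the setting of [2]. Two designs are neighbors if they differ in one row. The columns of $X$ are normalized to give $X'$, and (2) is applied to $X'$.

**Assumption 1.** The rows of $X$ have norm at most $B$, and its columns have norm at least $B/\eta$, where $\eta\le1$. The eigenvalues of $X'^\top X'$ lie in $[1/\kappa,\kappa]$.

Necessarily $\eta^2\ge p/n$. Split the rows into $K=\lfloor n/(2p)\rfloor$ consecutive blocks of size $2p$, leaving out the remainder. In each block, proceed as follows.

1. Round the entries of $n^2X/B$ to integers, moving each by at most one, to get $\binom{T}{R}$ with $T,R\in\mathbb Z^{p\times p}$. Use the nearest odd integer on the diagonal of $T$ and the nearest even integer elsewhere, breaking ties upward. Then $\det T$ is odd, so $T$ is invertible.
2. Set $M=\binom{-T^{-\top}R^\top}{I_p}$ and compute $\mathrm{pol}(M)=M(M^\top M)^{-1/2}$.

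Stack the $K$ matrices $\mathrm{pol}(M)/\sqrt K$ and pad with zero rows. The result is a frame $E$, which we use in (3). The rounding affects only $E$, so (1) holds exactly.

**Theorem 4 (Sensitivity).** *Put*
$$\Delta=\eta+\sqrt p\,\eta^2+\frac{(p^3\log n)^{1/4}}{\sqrt n}.$$

(i) *For all neighbors $X_1,X_2$ satisfying Assumption 1, Construction II gives $\|\tilde X_1-\tilde X_2\|_F=O_\kappa(\Delta)$.*

(ii) *For such neighbors let $Z_a=[X_a'\ \tilde X_a]$. Let $w_1\sim\mathcal N(0,\sigma^2I_n)$, and obtain $w_2$ by independently redrawing the entry in the replaced row. With probability at least $1-\delta$,*
$$\|Z_1^\top w_1-Z_2^\top w_2\|=O_\kappa\big(\sigma\Delta\sqrt{\log(2/\delta)}\big).$$
*The same holds with $(Z_a^\top Z_a)^{-1}Z_a^\top$ in place of $Z_a^\top$.*

(iii) *If $\kappa\ge2$ and $\eta^2\ge3p/n$, there are neighbors satisfying Assumption 1 for which all knockoffs of the form (2) have $\|\tilde X_1-\tilde X_2\|_F\ge\sqrt{p-2}\,\eta^2/6$.*

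Take $\eta^2=\alpha p/n$, with $\alpha\ge3$ and $\kappa\ge2$ fixed. The least possible sensitivity tends to zero if $n\gg p^{3/2}\sqrt{\log n}$, and stays away from zero if $n=O(p^{3/2})$.

**Remark 3.** The two quantities in (ii) are the contributions of $w$ to the sensitivities of Methods I and II of [2], where the bounds are at least $\sigma\sqrt{8p}$. We do not alter the terms involving $\beta$, or the local sense in which privacy holds there. The lower bound (iii) comes from the choice $s=\lambda_{\min}$. We have not determined the exact rate at which the sensitivity vanishes, nor whether Theorem 2(ii) holds without sign-invariance.

## 4 A Numerical Example

We evaluate the bounds at $p=50$, the dimension simulated in [2], with the customary leverage cut-off $L=2p/n$. Here $d_p=16$.

- For $n<3400$, no frame rule is continuous.
- For $n<4900$, no sign-invariant frame rule is continuous.
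- For $n>5000$, Construction I is Lipschitz.

At $n=1000$, the smallest sample size in [2], the least squared jump of a sign-invariant rule lies between $8$ and $20$.

## Appendix A: Proofs for Small Perturbations

### A.1 Upper Bounds (Theorems 1(i) and 2(i))

The following is a variant of standard perturbation bounds for the polar factor [17, 18].

**Lemma 1.** *Let $M=UP$ and $M^\circ=U^\circ P^\circ$, where $U,U^\circ$ are frames and $P,P^\circ\succeq0$. Then $\Theta=U-U^\circ$ satisfies*
$$\mathrm{tr}\big(\Theta^\top\Theta(P+P^\circ)\big)\le2\|\Theta\|_F\|M-M^\circ\|_F.$$

**Proof.** We have $\mathrm{tr}(\Theta^\top\Theta P)=2\,\mathrm{tr}P-2\,\mathrm{tr}(U^{\circ\top}UP)=2\,\mathrm{tr}(\Theta^\top M)$. Likewise $\mathrm{tr}(\Theta^\top\Theta P^\circ)=-2\,\mathrm{tr}(\Theta^\top M^\circ)$. Add these and apply Cauchy–Schwarz. ∎

Apply this to (3) at $Q,Q^\circ\in\mathcal Q_L$. Here
$$\|M-M^\circ\|_F\le\|H-H^\circ\|_F=\sqrt2\,\|(I-H)(Q^\circ-Q)\|_F\le\sqrt2\,\|Q-Q^\circ\|_F.$$
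Also $\mathrm{tr}(E^\top HE)\le pL$, since this trace is a sum of $p$ leverages.

If $pL<1$, then $P,P^\circ\succeq\sqrt{1-pL}\,I$, so $\|\Theta\|_F\le\|H-H^\circ\|_F/\sqrt{1-pL}$. Since $H$, $s$, $\Sigma^{-1}$ and $C$ are continuous in $X$, Theorem 1(i) follows.

In general $P\succeq P^2=I-E^\top HE$, similarly for $P^\circ$, and $\Theta^\top\Theta\preceq4I$. Hence
$$\|\Theta\|_F^2-4pL\le\|\Theta\|_F\|H-H^\circ\|_F,$$
which gives the bound in Theorem 2(i). The rule depends only on $H$, so it is sign-invariant. ∎

### A.2 Families of Designs with Small Leverage

For $I\subseteq\{1,\dots,n\}$ let $\mathbb R^I$ be the space of vectors supported on $I$. Call a $p$-dimensional subspace $\mathcal S\subset\mathbb R^n$ *spread* if $\dim(\mathcal S\cap\mathbb R^I)<L|I|$ for every nonempty $I$. We need a continuous version of the row scaling in [11, 12].

**Lemma 2.** *There is a continuous map $\mathcal S\mapsto D(\mathcal S)$ from spread subspaces to positive diagonal matrices such that the subspace $D(\mathcal S)\mathcal S$ has all leverages at most $L$.*

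**Proof.** Let $A$ be a frame spanning $\mathcal S$, and let $A_I$ denote its rows in $I$. For $t\in[0,\infty)^n$ put
$$f(t)=\log\det\big(A^\top\mathrm{diag}(e^{-t_i})A\big)=\log\sum_{|I|=p}\det(A_I)^2e^{-\sum_{i\in I}t_i},$$
$$g(t)=f(t)+\sum_i(Lt_i+e^{-t_i}).$$
The function $g$ is strictly convex, does not depend on the choice of $A$, and is jointly continuous in $(\mathcal S,t)$.

Choose $L'<L$ with $\dim(\mathcal S\cap\mathbb R^I)\le L'|I|$ for all $I$. Given $t$, select a basis $I_0$ of the rows of $A$ greedily, in increasing order of $t_i$. For each $u\ge0$,
$$\#\{i\in I_0:t_i>u\}=p-\mathrm{rank}\,A_{\{i:t_i\le u\}}=\dim\big(\mathcal S\cap\mathbb R^{\{i:t_i>u\}}\big)\le L'\,\#\{i:t_i>u\}.$$
Integrating over $u$ gives $\sum_{I_0}t_i\le L'\sum_it_i$. Hence $g(t)\ge(L-L')\sum_it_i-\text{const}$, and $g$ has a unique minimizer $t^*$.

The minimizer is continuous in $\mathcal S$. Indeed, on the feasible part of a small sphere around $t^*$, the values of $g$ exceed $g(t^*)$. This persists for nearby subspaces, and convexity then keeps their minimizers inside the sphere.

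Set $D=\mathrm{diag}(e^{-t_i^*/2})$. The $i$-th leverage of $DA$ is $-\partial_if(t^*)$. Since $t_i$ can always be increased, $\partial_ig(t^*)\ge0$, so this leverage is at most $L$. ∎

Let $\mathcal P_\ell\subset\mathbb R^n$ consist of the vectors $(h(1),\dots,h(n))$, where $h$ is a polynomial of degree less than $\ell$. Then $\dim(\mathcal P_\ell\cap\mathbb R^I)=(|I|-n+\ell)_+$ for $\ell\le n$.

**Lemma 3.** *Let $\mathcal S\subseteq\mathcal P_{n-m}$ have dimension $p$, and suppose $\mathcal S\cap\mathcal P_\ell$ has codimension at most $c$ in $\mathcal S$. If $c+\ell\le p+1$ and $c<L(m+c)$, then $\mathcal S$ is spread.*

**Proof.** The dimension of $\mathcal S\cap\mathbb R^I$ is at most $(|I|-m)_+$, and also at most $c+(|I|-n+\ell)_+$. For $|I|\le n-\ell$, the smaller of these is at most $c|I|/(m+c)$. For $n-\ell<|I|\le n-1$, the second is at most $|I|-(n-1)+p\le p|I|/(n-1)$. For $|I|=n$ the dimension is $p$. In each case the bound is below $L|I|$. ∎

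### A.3 No Continuous Rule (Theorem 1(ii))

Cohomology has coefficients in $\mathbb Z_2$, and $V_k(\mathbb R^n)$ is the manifold of $n\times k$ frames. We use the following classical facts [19, 20]. For $k<n$ there are classes $x_i\in H^i(V_k(\mathbb R^n))$, $n-k\le i\le n-1$, with three properties.

- The Steenrod squares satisfy $\mathrm{Sq}^jx_i=\binom ijx_{i+j}$ whenever $i+j\le n-1$.
- The map that deletes trailing columns pulls $x_i$ back to $x_i$.
- For any frame $A_0$, the map $\mathbb{RP}^{n-1}\to V_k(\mathbb R^n)$ given by $\pm v\mapsto(I-2vv^\top)A_0$ pulls $x_i$ back to $a^i$. Here $a$ generates $H^1(\mathbb{RP}^{n-1})$.

**Proof.** Suppose $F$ is continuous and $[Q\ F(Q)]$ always has rank $2p$. Write $d=d_p$, $m=p-1-d$ and $N=n-m$. The hypothesis says that $1<L(m+1)$.

Let $\mathcal W=\mathcal P_N$, and let $A_0$ be a frame spanning $\mathcal P_p$. For a unit vector $v\in\mathcal W$ put $A(v)=(I-2vv^\top)A_0$. Its column space lies in $\mathcal W$ and contains $\mathcal P_p\cap v^\perp$. It is therefore spread, by Lemma 3 with $(c,\ell)=(1,p)$.

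Let $D$ be the scaling of Lemma 2 for this subspace, so that $Q(v)=\mathrm{pol}(DA(v))\in\mathcal Q_L$. The matrix $[A(v)\ \ D^{-1}F(Q(v))]$ has rank $2p$. Apply Gram–Schmidt and delete the last column. This gives a continuous map
$$\Psi:\mathbb{RP}(\mathcal W)=\mathbb{RP}^{N-1}\longrightarrow V_{2p-1}(\mathbb R^n)$$
whose first $p$ columns are $A(v)$. By the last two properties,
$$\Psi^*x_i\ne0\qquad\text{for } n-p\le i\le N-1.\tag{4}$$

The value $\Psi(v)$ depends only on $A(v)$. So $\Psi$ is constant on $\mathbb{RP}(\mathcal W\cap\mathcal P_p^\perp)=\mathbb{RP}^{N-p-1}$. Restriction to this subspace is injective on cohomology in degrees up to $N-p-1$. Therefore
$$\Psi^*x_i=0\qquad\text{for } n-2p+1\le i\le N-p-1=n-2p+d.\tag{5}$$

We connect these two ranges by Steenrod squares. The range (5) contains $d$ consecutive integers, so it contains some $i_0\equiv-1\pmod d$. Define
$$i_{e+1}=i_e+d-2^e,\qquad e=0,\dots,b-1.$$
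By induction $i_e\equiv d-2^e\pmod d$. Lucas's theorem then shows that $\binom{i_e}{d-2^e}$ is odd for $e<b$. Moreover
$$i_b=i_0+(b-1)d+1\ge(n-2p+1)+(p-2)+1=n-p.$$
Let $e$ be the first index with $i_e\ge n-p$. Each step is shorter than $d$, so $i_e\le n-p+d=N-1$. Thus $x_{i_e}$ is obtained from $x_{i_0}$ by Steenrod squares. By (5) and naturality, $\Psi^*x_{i_e}=0$, contradicting (4). ∎

### A.4 The Jump (Theorem 2(ii) and (iii))

We use three standard facts [21, 22].

- Suppose a vector bundle over a closed manifold has rank equal to the dimension of the base, and has a smooth section with exactly one zero, which is transverse. Then its top Stiefel–Whitney class is nonzero.
- If the top Stiefel–Whitney class is nonzero, every continuous section has a zero.
- Pullback from a base to the complete flag bundle of a vector bundle is injective on $\mathbb Z_2$-cohomology.

**Lemma 4.** *Let $r\ge1$, and let $F:\mathcal Q_L\to\mathbb R^{n\times p}$ be continuous and sign-invariant. Then for some $Q$, the matrix $F(Q)$ maps an $r$-dimensional subspace into $\mathrm{col}(Q)$.*

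**Proof.** Put $k=p-r$ and $m=p-2r$. The definition of $r$ gives $r<Lk=L(m+r)$, and in particular $m\ge1$. Let $\mathcal W=\mathcal P_{n-m}$ and $\mathcal W'=\mathcal W\cap\mathcal P_k^\perp$. Then $\dim\mathcal W'=n-2p+3r$.

Consider the product of Grassmannians $\mathrm{Gr}_r(\mathcal W')\times\mathrm{Gr}_r(\mathbb R^k)$. Over it, let $\xi$ be the bundle with fiber
$$\mathrm{Hom}\big(\mathcal V,(\mathcal P_k\oplus\mathcal Y)^\perp\big)\quad\text{at }(\mathcal Y,\mathcal V).$$
Its rank is $r(n-p)$. The base has dimension $r(n-2p+2r)+r(p-2r)$, which is the same number.

*The top class of $\xi$ is nonzero.* Fix $\mathcal Y_*\in\mathrm{Gr}_r(\mathcal W')$ and a linear isometry $E_*$ from $\mathbb R^k$ onto $\mathcal Y_*\oplus\mathcal W^\perp$. Define a section by restricting $E_*$ to $\mathcal V$ and projecting onto $(\mathcal P_k\oplus\mathcal Y)^\perp$. It vanishes exactly when $E_*\mathcal V\subseteq\mathcal P_k\oplus\mathcal Y$. The latter space lies in $\mathcal W$, so this forces $\mathcal V=\mathcal V_*:=E_*^{-1}\mathcal Y_*$, and then $\mathcal Y=\mathcal Y_*$.

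Near this zero, write $\mathcal Y$ and $\mathcal V$ as graphs of linear maps $\alpha:\mathcal Y_*\to\mathcal W'\cap\mathcal Y_*^\perp$ and $\gamma:\mathcal V_*\to\mathcal V_*^\perp$. The derivative of the section is
$$(\alpha,\gamma)\mapsto-\alpha E_*|_{\mathcal V_*}+E_*\gamma\ \in\ \mathrm{Hom}\big(\mathcal V_*,(\mathcal W'\cap\mathcal Y_*^\perp)\oplus\mathcal W^\perp\big).$$
This is an isomorphism, so the zero is transverse.

*The map $F$ gives another section.* Let $A_0$ be a frame spanning $\mathcal P_k$, and let $Y$ be an $r$-column frame in $\mathcal W'$. The space $\mathrm{col}[A_0\ Y]$ is spread, by Lemma 3 with $(c,\ell)=(r,k)$. With $D$ from Lemma 2, put $Q(Y)=\mathrm{pol}(D[A_0\ Y])\in\mathcal Q_L$. Let $\Phi(Y)$ consist of the first $k$ columns of $D^{-1}F(Q(Y))$.

Negating a column of $Y$ leaves $D$ unchanged and negates one of the last $r$ columns of $Q(Y)$. So $\Phi(Y)$ is unchanged. Hence $\Phi$ is a continuous function on the space of such frames modulo column signs. That space is the flag bundle of the tautological bundle over $\mathrm{Gr}_r(\mathcal W')$.

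Restricting $\Phi(Y)$ to $\mathcal V$ and projecting gives a section of the pullback of $\xi$. The pullback has nonzero top class, so this section has a zero. At that zero $\Phi(Y)\mathcal V\subseteq\mathrm{col}[A_0\ Y]$. Multiplying by $D$ proves the lemma. ∎

**Proof of Theorem 2(ii) and (iii).** Fix a frame rule $U$ and $t>0$. Choose a finite set $\{Q_a\}\subset\mathcal Q_L$, closed under column negations, whose open $t/2$-balls cover $\mathcal Q_L$. Let the weights $\phi_a(Q)$ be proportional to $(t/2-\|Q-Q_a\|_F)_+$ and sum to one. Then
$$F(Q)=\sum_a\phi_a(Q)U(Q_a)$$
is continuous, and it is sign-invariant if $U$ is.

There are therefore $Q$ and a $p\times c$ frame $V$ with $\mathrm{col}(F(Q)V)\subseteq\mathrm{col}(Q)$. In (ii) we may take $c=r$ by Lemma 4, the case $r=0$ being trivial. In (iii) we may take $c=1$ by Theorem 1(ii). Since $Q^\top U(Q_a)=(Q-Q_a)^\top U(Q_a)$,
$$\|F(Q)V\|_F=\|Q^\top F(Q)V\|_F\le t/2.$$
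The points $Q_a$ with positive weight are within distance $t$ of each other. Therefore
$$\omega(t)^2\ge\sum_{a,a'}\phi_a\phi_{a'}\big\|(U(Q_a)-U(Q_{a'}))V\big\|_F^2=2c-2\|F(Q)V\|_F^2\ge2c-t^2/2.$$
Let $t\downarrow0$. Finally, $r\ge pL/(1+L)-1\ge pL/2-1$. ∎

### A.5 Discoveries (Theorem 3)

**Proof.** Take $\sigma=1$. By Theorem 2(ii) and compactness, there are sequences $Q_\nu,Q_\nu^\circ\to Q$ in $\mathcal Q_L$ whose assigned frames converge to limits $U,U^\circ$ with $\|U-U^\circ\|_F^2\ge2r$. Both limits are orthogonal to $Q$. We first compare the filters that use $U$ and $U^\circ$ at $X=Q\Sigma_*^{1/2}$.

Here $s=1/2$. For $j\ge3$ we have $X_j=Q_j$ and $\tilde X_j=\frac12Q_j+\frac{\sqrt3}2U_j$. This pair is orthogonal to all other columns of $[X\ \tilde X]$. Solving its $2\times2$ normal equations shows that $W_j>0$ exactly when $|\tilde X_j^\top y|<|X_j^\top y|$.

Put $z_j=Q_j^\top y\sim\mathcal N(\mu,1)$ and $g_j=U_j^\top w$. Then $\mathbf 1\{W_j>0\}=f_{z_j}(g_j)$, where $f_z$ is the indicator of the open interval with endpoints $-\sqrt3z$ and $z/\sqrt3$. The same holds for $W_j^\circ$, with $g_j^\circ=U_j^{\circ\top}w$.

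For either filter, these $p-2$ indicators are i.i.d. Choose $\mu$ so large that their mean exceeds $1/(1+q)$. By Hoeffding's inequality, their sum $N_+$ satisfies $1+p-N_+\le qN_+$ for both filters, outside an event of probability at most $c_1e^{-c_2p}$. The constants depend only on $q$. On the good event, each filter selects exactly the variables with a positive statistic.

The variables $g_j,g_j^\circ$ are jointly independent of $z_j$, and are standard normal with correlation $\rho_j=U_j^\top U_j^\circ$. Let $a_k(z)$ be the orthonormal Hermite coefficients of $f_z$. Then
$$\mathbb E\big(f_z(g_j)-f_z(g_j^\circ)\big)^2=2\sum_{k\ge1}a_k(z)^2(1-\rho_j^k)\ge a_1(z)^2\|U_j-U_j^\circ\|^2.$$
With $\varphi$ the standard normal density, $|a_1(z)|=\varphi(z/\sqrt3)-\varphi(\sqrt3z)$. This is positive for $z\ne0$, so $c_3=\mathbb E\,a_1(z_j)^2>0$.

Let $\Xi$ count the indices $j\ge3$ at which the two indicators differ, and set $\Xi=0$ off the good event. Then $|\hat S\triangle\hat S^\circ|\ge\Xi$. The first two columns contribute at most $8$ to $\|U-U^\circ\|_F^2$, so
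$$\mathbb E\,\Xi\ge c_3(2r-8)-c_1pe^{-c_2p}\ge c_3r$$
once $r\ge r_0$.

Now define $\Xi_\nu$ in the same way for the designs $Q_\nu\Sigma_*^{1/2}$ and $Q_\nu^\circ\Sigma_*^{1/2}$, using the same $w$. It is a bounded function of the signs of the statistics with $j\ge3$. These statistics converge to almost surely nonzero limits. Hence $\mathbb E\,\Xi_\nu\to\mathbb E\,\Xi$, and the theorem holds with $c=c_3/2$. ∎

## Appendix B: Proofs for Row Replacement

The blocks in Construction II can be exponentially ill-conditioned, so Lemma 1 does not control their polar factors. A bound on the determinant is enough.

**Lemma 5.** *Let $M,M^\circ$ have $p$ columns, with $\mathrm{rank}(M-M^\circ)\le1$. Suppose the singular values $\tau_j$ of each matrix satisfy $\tau_j\ge1$ and $\sum_j\log\tau_j\le\Lambda$. Then*
$$\|\mathrm{pol}(M)-\mathrm{pol}(M^\circ)\|_F^2\le18\sqrt\Lambda+12\log p+24.$$

**Proof.** Put $t_0=p^{-1/2}$ and $t_1=p^{1/2}e^{\sqrt\Lambda}$, and define
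$$\psi(M)=\frac2\pi\int_{t_0}^{t_1}M(M^\top M+t^2I)^{-1}\,dt.$$
This matrix has the same singular vectors as $M$. A singular value $\tau$ is replaced by
$$1-\tfrac2\pi\big(\arctan(\tau/t_1)+\arctan(t_0/\tau)\big)\in[0,1].$$
For $\tau\le e^{\sqrt\Lambda}$ this is within $2/\sqrt p$ of one. At most $\sqrt\Lambda$ singular values are larger. Hence $\|\mathrm{pol}(M)-\psi(M)\|_F^2\le4+\sqrt\Lambda$, and the same holds for $M^\circ$.

The matrix $M^\top M-M^{\circ\top}M^\circ$ has rank at most two. So the two integrands differ by a matrix of rank at most three and operator norm at most $1/t$. It follows that $\psi(M)-\psi(M^\circ)$ has nuclear norm at most $\frac6\pi\log(t_1/t_0)$. Its operator norm is at most two, so
$$\|\psi(M)-\psi(M^\circ)\|_F^2\le4(\sqrt\Lambda+\log p).$$
Combine the three estimates using $(x+y+z)^2\le3(x^2+y^2+z^2)$. ∎

### B.1 Upper Bounds (Theorem 4(i) and (ii))

**Proof.** *The reference frame.* In each block $M^\top M\succeq I$. The entries of $T$ and $R$ are at most $n^2+1$ in absolute value, and $|\det T|\ge1$. By Hadamard's inequality,
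$$\det(M^\top M)=\frac{\det(T^\top T+R^\top R)}{(\det T)^2}\le\big(2p(n^2+1)^2\big)^p\le n^{7p}.$$
Replacing a row of $X$ changes one row of either $T$ or $R$, in at most one block. The corresponding $M$ changes by a matrix of rank at most one. Lemma 5 with $\Lambda=4p\log n$, together with $K\ge n/(4p)$, gives
$$\|E_1-E_2\|_F^2=O\big(p^{3/2}\sqrt{\log n}\,/\,n\big).\tag{6}$$

*The frame $U$.* Since $[T^\top\ R^\top]M=0$, the frame $E$ is orthogonal to the rounded design. On the scale of $X'$, rounding moves each entry by at most $n^{-2}$. Thus $\|X'^\top E\|_F\le1/n$ and $\|HE\|_F\le\sqrt\kappa/n$. Apply Lemma 1 to the factorizations $(I-H)E=UP$ and $E=E\cdot I$. This gives
$$\|U-E\|_F\le2\sqrt\kappa/n.\tag{7}$$
By (6) and (7), $\|U_1-U_2\|_F=O_\kappa(\Delta)$.

*The other terms of (2).* Nonzero vectors satisfy
$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2\le\frac{\|u-v\|^2}{\|u\|\|v\|}.$$
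Summing over columns gives $\|X_1'-X_2'\|_F\le2\eta$. So the matrices $\Sigma_a'=X_a'^\top X_a'$ differ by $O_\kappa(\eta)$ in Frobenius norm, and so do their inverses.

For $s_a=\lambda_{\min}(\Sigma_a')$ we argue as in [2]. Let $D$ be the diagonal matrix of the column norms of $X_1$ divided by those of $X_2$. Then $D^2\succeq(1-\eta^2)I$ and $\Sigma_2'\succeq D\Sigma_1'D-\eta^2I$. Since $s_1\le1$, we get $s_2\ge s_1-2\eta^2$. By symmetry, $|s_1-s_2|\le2\eta^2$.

It follows that both $s_a\Sigma_a'^{-1}$ and $C_a^2$ change by $O_\kappa(\eta+\sqrt p\,\eta^2)$ in Frobenius norm. So does $C_a$, because $C_a\succeq\kappa^{-1/2}I$ and
$$C_1(C_1-C_2)+(C_1-C_2)C_2=C_1^2-C_2^2.$$
Every factor in (2) has operator norm $O_\kappa(1)$. This proves (i).

*The noise terms.* The rows of $E$ have norm at most $K^{-1/2}\le2\eta$. By (2) and (7), the rows of $Z_a$ have norm $O_\kappa(\eta)$. If row $i$ is replaced, then
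$$Z_1^\top w_1-Z_2^\top w_2=(Z_1-Z_2)^\top w_1+(w_{1i}-w_{2i})Z_2^\top e_i.$$
This is a centered Gaussian vector with root-mean-square norm $O_\kappa(\sigma\Delta)$. By Gaussian concentration [16], its norm exceeds $1+\sqrt{2\log(1/\delta)}$ times that value with probability at most $\delta$.

Finally, $\lambda_{\min}(Z_a^\top Z_a)=s_a\ge1/\kappa$ by [2, Lemma 1]. So the matrices $Z_a(Z_a^\top Z_a)^{-1}$ also have rows of norm $O_\kappa(\eta)$ and differ by $O_\kappa(\Delta)$ in Frobenius norm. The same argument applies to them. ∎

### B.2 Lower Bound (Theorem 4(iii))

**Proof.** Let $\ell=\lceil\eta^{-2}\rceil+1$, so that $\ell\le3\eta^{-2}\le n/p$. Form $X_1$ by stacking $\ell$ copies of $BI_p$ and padding with zero rows. Form $X_2$ by replacing one row $Be_1^\top$ with $B(e_1+e_2)^\top/\sqrt2$. Then
$$\Sigma_1'=I,\qquad\Sigma_2'=I+\rho(e_1e_2^\top+e_2e_1^\top),\qquad\rho=(4\ell^2-1)^{-1/2}\in[\eta^2/6,\,1/2].$$
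Both designs satisfy Assumption 1, and $s_1=1$, $s_2=1-\rho$.

For $j\ge3$ the two normalized designs share the unit column $X_j'$. By (1), its inner product with its knockoff is $0$ for the first design and $\rho$ for the second. Each of these $p-2$ knockoff columns therefore moves by at least $\rho$. ∎
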